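# On an exact linear relaxation of optical tomography for two-phase media of known contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of an absorption coefficient with two known phases from measurements on an open part of the boundary, in dimension two or three and with a known analytic background. Suppose that the interface is locally a continuous graph and does not cover the measured part. We show that the nonlinear problem is then equivalent to an explicit system of linear equations with pointwise bounds. The projected modified Landweber iteration for this system recovers the coefficient from every initial guess. If the interface is also analytic and avoids the unmeasured boundary, the iteration converges at a Hölder rate, and a discrete version needs only polynomially many measurements and operations. The exponents depend on the medium. No source condition or nonlinearity condition is assumed.

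## 1 Introduction

The subject of this paper is the inverse problem of optical diffusion tomography,

$$F(c)=M^\delta ,$$

where $c$ is an absorption coefficient, $F(c)$ is its Robin-to-Dirichlet map, and $M^\delta$ is a measurement with noise level $\delta$. Problems of this type are nonlinear, and their stability is in general only logarithmic [17], even when the unknown is an inclusion [5].

Convergence proofs for Landweber type methods usually need a good initial guess, together with a source condition or a restriction on the nonlinearity [8, 20]. Egger [6] weakened these requirements for the modified Landweber iteration and extended the analysis to convex constraints. He applied the projected method to optical tomography, with a characteristic function as the unknown, and observed that the projection reduces the error. Neither a source condition nor the tangential cone condition could be verified for this example. Hölder stability can replace such conditions [4], but the resulting convergence is local, and the application to tomography in [4] has finitely many unknowns.

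Several methods avoid the initial guess. The regularized D-bar method converges at a logarithmic rate [14], and convex problems with monotonicity constraints recover the outer shape of inclusions [11]. For finitely many unknowns, Harrach [9, 10] obtained globally convergent methods from semidefinite programming. The closest work to ours is that of Alberti, Petit and Sanna [1]. They lift the problem to functions of two space variables and prove exact recovery under a non-degenerate source condition, whose validity for boundary data they leave open. Linear relaxations of McCormick type [18] have been studied as a source of lower bounds in global optimization with differential equations [13, 16].

We prove that, for two-phase media, a linear relaxation is exact. We work in dimension two or three, with known analytic background coefficients and a known contrast. The measurements are taken on an arbitrary nonempty open part $\Sigma$ of the boundary, which is not covered by the interface. The problem is replaced by a linear equation $Az=b$ with pointwise bounds, in which $z$ consists of $c$ and four integral kernels. Our results are the following.

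First, if the interface is locally a continuous graph, this linear program has exactly one solution, and its first component is the true coefficient. The projected modified Landweber iteration, applied to the linear program, recovers the coefficient from any starting point. The number and the topology of the inclusions need not be known.

Second, if the interface is analytic and meets the boundary only within $\Sigma$, the $L^1$ error after $n$ steps is $O\big((\delta+n^{-1/2})^\theta\big)$, with $\theta>0$ depending on the medium. A discrete version reaches a prescribed accuracy with polynomially many measurements and operations. The discontinuous test coefficient of [6] is covered.

We also show that exactness fails when the coefficient stays away from both bounds on an open set, and that the Hölder estimate can fail for $C^\infty$ interfaces.

Some of our ingredients are classical. The relaxation follows the reformulation-linearization principle of Sherali and Adams [21], and it uses that the data are linear in the T-matrix, as in [15]. Testing with a function that changes sign on the interface is familiar from moment problems [19] and bang-bang control [23]. That analytic boundaries improve stability was observed in obstacle scattering by Isakov [12]. We also use localized potentials [7] and analytic WKB expansions [22]. The new point is that the linear constraints alone imply a pointwise bound on multiple scattering, namely (9) below, and that this bound is strong enough to propagate information across interfaces.

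Section 2 introduces the model and its relaxation. Exactness is proven in Section 3 and the Hölder estimate in Section 4. Section 5 treats the iteration, and Section 6 its discretization and the example of [6]. We close with a discussion of the limitations.

## 2 Basic assumptions and preliminary results

### 2.1 The model

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected domain with smooth boundary, and let $\Sigma\subset\partial\Omega$ be nonempty and relatively open. The known functions $\kappa>0$ and $\mu\ge0$ are real analytic near $\overline\Omega$. For $c$ in

$$\mathcal C=\{c\in L^2(\Omega):0\le c\le1\}$$

we consider the problem

$$L_cu:=-\operatorname{div}(\kappa\nabla u)+(\mu+c)u=f\ \text{ in }\Omega,\qquad \mathcal Ru:=\kappa(\partial_nu+u)=g\ \text{ on }\partial\Omega. \tag{1}$$

Here $f\in L^2(\Omega)$, and $g\in L^2(\Sigma)$ is extended by zero. Any known constant contrast is reduced to one by scaling the equation. We write the solution as $u=G_cf+S_cg$, abbreviate $G=G_0$ and $S=S_0$, and define $F(c)g=(S_cg)|_\Sigma$.

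Functions are identified with multiplication operators, and integral operators with their kernels. Products are compositions, whereas inequalities between kernels are meant pointwise almost everywhere. We write $\|\cdot\|$ for the $L^2$ norm of a function or kernel and $\|\cdot\|_{op}$ for the operator norm.

The operators $G_c:L^2(\Omega)\to H^2(\Omega)\subset C^{1/2}(\overline\Omega)$ and $S_c:L^2(\Sigma)\to H^1(\Omega)$ are bounded, uniformly in $c\in\mathcal C$. Hence

$$\|G_c(x,\cdot)\|\le C,\qquad \|G_c(x,\cdot)-G_c(\tilde x,\cdot)\|\le C|x-\tilde x|^{1/2}\qquad (x,\tilde x\in\overline\Omega). \tag{2}$$

On $L^2$, the operator $G_c$ is self-adjoint and positive, and $S_c^*f=(G_cf)|_\Sigma$. In particular, $S$ is a Hilbert-Schmidt operator into $L^2(\Omega)$. The Robin Green function is bounded by $C|x-x'|^{-1}$ for $d=3$ and by a logarithm for $d=2$; see [3]. Together with the maximum principle, this gives

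$$0\le G_c(x,x')\le G(x,x')\le C|x-x'|^{-(d-1)/2}. \tag{3}$$

Finally, (1) implies $(I+Gc)^{-1}=I-G_cc$ and

$$(I+Gc)G_c=G,\qquad (I+Gc)S_c=S,\qquad F(0)-F(c)=S^*(c-cG_cc)S. \tag{4}$$

Unless stated otherwise, the true coefficient is $c^\dagger=\chi=1_D$. We put $M=F(\chi)$ and $L=L_\chi$, and we assume $\|M^\delta-M\|\le\delta$. Two hypotheses on $D$ will be used.

**(H1)** There is a closed null set $\mathcal N$ such that $\Omega\setminus\mathcal N$ is connected. Near each point of $\Omega\setminus\mathcal N$, either $\chi$ is constant or, after a rotation, $D$ is the region below the graph of a continuous function. Moreover, $\chi$ is constant near some point of $\Sigma$.

**(H2)** $D=\{x\in\Omega:\psi(x)>0\}$, where $\psi$ is continuous near $\overline\Omega$ and real analytic with $\nabla\psi\ne0$ near $\Gamma=\{x\in\overline\Omega:\psi(x)=0\}$. Moreover, $\Gamma\cap\partial\Omega\subsetneq\Sigma$.

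Hypothesis (H2) implies (H1). For $D\Subset\Omega$, hypothesis (H1) covers Lipschitz inclusions and finite unions of pixels or simplices, and (H2) covers all inclusions with analytic boundary.

The constants $C>0$ and $\theta\in(0,1)$ may change from line to line. They may depend on $\Omega,\Sigma,\kappa,\mu,D$ and on fixed auxiliary sets.

We will use the following propagation of smallness [2, Theorem 5.1]. Let $w\in L^2(O)$ solve $-\operatorname{div}(\kappa\nabla w)+qw=0$ in a bounded connected open set $O$, with $\kappa$ Lipschitz and uniformly positive and $q$ bounded. For a ball $O_0\Subset O$ and a compact set $E\subset O$, there are $C$ and $\theta$, independent of $w$, such that

$$\|w\|_{L^2(E)}\le C\|w\|_{L^2(O_0)}^{\theta}\|w\|_{L^2(O)}^{1-\theta}. \tag{5}$$

We call a relatively open set $V\subset\Omega\cup\Sigma$ *accessible* if each of its components meets $\Sigma$. Unions of accessible sets are accessible. The next lemma is a standard consequence of (5).

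**Lemma 2.1.** *Let $V$ be accessible and $E\subset V$ compact. There is a compact set $E'\subset V$ such that*

$$\|w\|_{L^2(E)}\le C\big(\|Lw\|_{L^2(E')}+\|w\|_{L^2(\Sigma)}\big)^\theta$$

*whenever $\|w\|_{H^2(\Omega)}\le1$ and $\mathcal Rw=0$.*

*Proof.* The set $E$ meets finitely many components of $V$. Treating them separately and enlarging $E$, we may assume that $E$ is connected and meets $\Sigma$. Let $O\subset\mathbb R^d$ be a connected neighborhood of $E$, so small that $E':=\overline O\cap\overline\Omega\subset V$. It contains a ball $O_0$ outside $\overline\Omega$.

Extend $w$ and $\mu+\chi$ by zero, and denote the sum in parentheses by $\tau$. Since $\partial_nw=-w$ on $\Sigma$, Green's formula gives

$$\Big|\int_O wL\phi\Big|\le C\tau\|\phi\|_{H^2(O)}\le C\tau\|L\phi\|_{L^2(O)},\qquad\phi\in C_c^\infty(O).$$

By the Hahn-Banach theorem, there is $w_1$ with $\|w_1\|_{L^2(O)}\le C\tau$ and $L(w-w_1)=0$ in $O$. Now apply (5) to $w-w_1$, using that $w=0$ on $O_0$. □

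### 2.2 The linear relaxation

Put $p_0=1-c$ and $p_1=c$. The *lift* of $c\in\mathcal C$ is the tuple $z=(c,(K_{ij})_{i,j=0}^1)$ with $K_{ij}=p_iG_cp_j$. By (4), the lift $z^\dagger$ of $c^\dagger$ satisfies

$$K_{0j}+K_{1j}+GK_{1j}=Gp_j\quad(j=0,1),\qquad S^*(c-K_{11})S=F(0)-M, \tag{6}$$

and

$$0\le c\le1,\qquad K_{ij}\ge0. \tag{7}$$

We now forget how the kernels were defined and treat them as independent unknowns. Let $X$ be the Hilbert space of real tuples $z$ with $c\in L^2(\Omega)$, $K_{ij}\in L^2(\Omega\times\Omega)$ and $K_{ij}^*=K_{ji}$. Let $\mathcal K\subset X$ be the closed convex set defined by (7). Then (6)–(7) take the form

$$Az=b,\qquad z\in\mathcal K, \tag{8}$$

with $b=(G,0,F(0)-M)$ and a linear operator $A$ that depends only on the known background. Replacing $M$ by $M^\delta$ defines $b^\delta$, and $\|b^\delta-b\|\le\delta$.

The operator $A$ is bounded from $X$ into $L^2(\Omega\times\Omega)^2\times L^2(\Sigma\times\Sigma)$. This follows from (2) and from the following consequence of (3):

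$$\|S^*cS\|\le\int_\Omega|c(x)|\,\|G(x,\cdot)\|_{L^2(\Sigma)}^2\,dx\le C\int_\Omega|c|\big(1+|\log\operatorname{dist}(x,\partial\Omega)|\big)dx\le C\|c\|.$$

### 2.3 A basic error representation

Let $s=1-2\chi$. For $c\in\mathcal C$, the error $h=c-\chi$ has the form $h=sm$ with $0\le m\le1$. Given such an $h$ and a real symmetric kernel $Q$, define the complex bilinear form

$$B(u,v)=\int_\Omega huv-\int_\Omega\int_\Omega Q(x,x')u(x)v(x')\,dx\,dx'.$$

We call the pair $(h,Q)$ *$\varepsilon$-admissible* if

$$|Q(x,x')|\le G(x,x')\min\{m(x),m(x')\} \tag{9}$$

and

$$|B(S_\chi g,S_\chi g')|\le\varepsilon\|g\|\|g'\|\qquad\text{for all }g,g'\in L^2(\Sigma). \tag{10}$$

From (9) we obtain

$$|hv-Qv|\le m\,(|v|+G|v|),\qquad |B(u,v)|\le C\|v\|_\infty\int_\Omega m|u|. \tag{11}$$

**Lemma 2.2.** *For every $z\in\mathcal K$ there is a kernel $Q$ such that $(c-\chi,Q)$ is $\varepsilon$-admissible with $\varepsilon=C\|Az-b\|$.*

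*Proof.* Let $\rho_j=K_{0j}+K_{1j}+GK_{1j}-Gp_j$, $T=c-K_{11}$, and $T^\dagger=\chi-\chi G_\chi\chi$. The components of $Az-b$ are $\rho_0$, $\rho_1$ and $S^*(T-T^\dagger)S$. Up to terms of norm at most $C(\|\rho_0\|+\|\rho_1\|)$, we have

$$GT=K_{01}+K_{11},\qquad TG=K_{10}+K_{11},\qquad G-GTG=\sum_{i,j}K_{ij}.$$

The first relation is the equation for $j=1$, the second is its adjoint, and the third follows by adding the two equations. Since $T^\dagger(I+G\chi)=\chi$, we get, up to terms of the same size,

$$\begin{aligned}(I+\chi G)(T-T^\dagger)(I+G\chi)&=h-K_{11}+\chi GT+TG\chi-\chi(G-GTG)\chi\\&=h-Q_0,\end{aligned}$$

where $Q_0=\sum_{i,j}(i-\chi)K_{ij}(j-\chi)$ is symmetric. As $S=(I+G\chi)S_\chi$, this proves (10) with $Q_0$ in place of $Q$.

At a point $(x,x')$, only the term with $i=1-\chi(x)$ and $j=1-\chi(x')$ contributes to $Q_0$. For these indices, $p_i(x)=m(x)$ and $p_j(x')=m(x')$. Since $K_{0j}$, $K_{1j}$ and $GK_{1j}$ are non-negative,

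$$0\le K_{ij}(x,x')\le G(x,x')p_j(x')+|\rho_j(x,x')|. \tag{12}$$

By symmetry, also $K_{ij}(x,x')\le G(x,x')p_i(x)+|\rho_i(x',x)|$. Let $Q$ be obtained by truncating $Q_0$ at the level given in (9). Then $\|Q-Q_0\|\le2(\|\rho_0\|+\|\rho_1\|)$, and the claim follows. □

## 3 Exactness for non-smooth interfaces

We first consider a $0$-admissible pair. Let $V$ be the largest accessible set on which $m=0$ almost everywhere; it may be empty. The following lemma enlarges $V$ by the duality argument behind localized potentials [7].

**Lemma 3.1.** *Let $U\subset\Omega\cup\Sigma$ be relatively open, connected and of sufficiently small measure. If $U$ meets $V\cup\Sigma$ and $h$ does not change sign in $U$, then $U\subset V$.*

*Proof.* Let $u=S_\chi g$ be real, and split $\sqrt m\,|u|=\phi_1+\phi_2$ into its parts in $U$ and in $\Omega\setminus U$. From $B(u,u)=0$, (9) and the positivity of $G$,

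$$\|\phi_1\|^2\le\|\phi_2\|^2+2(G\phi_1,\phi_1)+2(G\phi_2,\phi_2).$$

By (2), $(G\phi_1,\phi_1)\le C|U|^{1/2}\|\phi_1\|^2$. For small $|U|$ we therefore have

$$\|\sqrt m\,S_\chi g\|_{L^2(U)}\le C\|\sqrt m\,S_\chi g\|_{L^2(\Omega\setminus U)}\qquad\text{for all }g. \tag{13}$$

Let $U_1\subset U\cap\Omega$ be a closed ball, so small that $U\setminus U_1$ still meets $V\cup\Sigma$. By (13) and the Hahn-Banach theorem, there is $f\in L^2(\Omega)$, vanishing in $U$, such that $S_\chi^*\big(\sqrt m\,(1_{U_1}-f)\big)=0$.

The function $w=G_\chi\big(\sqrt m\,(1_{U_1}-f)\big)$ thus vanishes on $\Sigma$. It satisfies $Lw=0$ in the accessible set $V\cup(U\setminus U_1)$, so $w=0$ there by Lemma 2.1. The solution $u=S_\chi1$ is positive in $\Omega$ by the maximum principle and Harnack's inequality. Integration by parts gives

$$\int_{U_1}\sqrt m\,u=\int_{U}(Lw)\,u=0.$$

Hence $m=0$ on every such ball, and therefore on $U$. Since $V\cup U$ is accessible, $U\subset V$. □

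**Theorem 3.2.** *Assume (H1). Then $z^\dagger$ is the only solution of (8). If $z_k\in\mathcal K$ and $Az_k\to b$, then the first components $c_k$ converge to $c^\dagger$ in $L^1(\Omega)$.*

*Proof.* Let $z$ solve (8), and take the $0$-admissible pair of Lemma 2.2. Since $\chi$ is constant near a point of $\Sigma$, Lemma 3.1 shows that $V\ne\emptyset$.

Let $x_*\in\overline V\cap(\Omega\setminus\mathcal N)$. If $\chi$ is constant near $x_*$, the lemma gives $x_*\in V$. Otherwise, take a small cylinder $U$ around $x_*$ which the graph divides into two connected open sets. One of them meets $V$ and hence lies in $V$. The graph is a null set, so $h$ now has only one sign in $U$, and $U\subset V$.

As $\Omega\setminus\mathcal N$ is connected, it is contained in $V$. Thus $c=\chi$. By (12) and symmetry, $K_{ij}=p_iKp_j$ with $K=\sum K_{ij}$. Adding the first two equations in (6) gives $(I+G\chi)K=G$. So $K=G_\chi$ and $z=z^\dagger$.

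A sequence $z_k$ as in the statement is bounded by (12). Its weak accumulation points solve (8), so $c_k\rightharpoonup\chi$. Consequently $\|c_k-\chi\|_{L^1}=\int s\,(c_k-\chi)\to0$. □

The restriction to two phases is essential.

**Theorem 3.3.** *Let $c^\dagger\in\mathcal C$ satisfy $\beta\le c^\dagger\le1-\beta$ on a ball $U\Subset\Omega$, for some $\beta>0$. Then (8), with $M=F(c^\dagger)$, has a solution with $c\ne c^\dagger$.*

*Proof.* We have $G_{c^\dagger}\ge G-GG$. The kernel of $GG$ is bounded, while $G(x,x')\to\infty$ as $x$ and $x'$ approach an interior point. After shrinking $U$, we thus have $K_{ij}^\dagger(x,x')\ge\frac14\beta^2(G(x,x')+1)$ on $U\times U$.

Choose $f,\zeta\in C_c^\infty(U)$ with $f\not\equiv0$ and $\zeta=1$ near $\operatorname{supp}f$. Put $W=L_0\zeta G=\zeta+W_1$, where $W_1=[L_0,\zeta]G$. Then $GW=\zeta G$ and $S^*W=0$. The kernel $W_1(x,x')$ vanishes for $x\notin U$ and is bounded for $x'\in\operatorname{supp}f$. Hence $\dot T:=WfW^*=f-k$ with a bounded symmetric kernel $k$. Define

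$$\dot c=f,\quad \dot K_{11}=k,\quad \dot K_{01}=\dot K_{10}^*=G\dot T-k,\quad \dot K_{00}=k-G\dot T-\dot TG-G\dot TG.$$

Substitution shows that $A\dot z=0$. Moreover, $G\dot T=\zeta Gf+\zeta GfW_1^*$ and $G\dot TG=\zeta GfG\zeta$. So all $\dot K_{ij}$ are supported in $U\times U$ and bounded by $C(G(x,x')+1)$. Therefore $z^\dagger+\tau\dot z\in\mathcal K$ for small $\tau$. □

## 4 Hölder type estimates for analytic interfaces

We now make the preceding argument quantitative. A point of $\Omega\cup\Sigma$ is called *stable* if it has a neighborhood $U$, and there are $C$ and $\theta$, such that

$$\int_{U\cap\Omega}m\le C\varepsilon^\theta$$

for all $0<\varepsilon\le1$ and all $\varepsilon$-admissible pairs. The stable points form a relatively open set. In this section, $V$ is the largest accessible set of stable points. A stable point that lies in $\Sigma$ or in $\overline V$ belongs to $V$. No constant below depends on $\varepsilon$, on the pair $(h,Q)$, or on the large parameter $\lambda$.

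### 4.1 Basic estimates

We start by moving sources and detectors from $\Sigma$ into $V$.

**Lemma 4.1.** *Let $E\subset V$ be compact. If $u=S_\chi g+G_\chi f$ and $v=S_\chi g'+G_\chi f'$ with $f,f'$ supported in $E$, then every $\varepsilon$-admissible pair satisfies*

$$|B(u,v)|\le C\varepsilon^\theta(\|g\|+\|f\|)(\|g'\|+\|f'\|).$$

*Proof.* For any $v$ with $\|v\|_{H^1}\le C$, put $w=G_\chi(hv-Qv)$. Then $\|w\|_{H^2}\le C$, and

$$B(S_\chi g,v)=\int_\Sigma gw,\qquad B(G_\chi f,v)=\int_Efw.$$

On any compact $E'\subset V$, (11) gives $\|Lw\|_{L^2(E')}\le C\|m\|_{L^4(E')}\|v\|_{L^4}\le C\varepsilon^\theta$. By Lemma 2.1, a bound $|B(S_\chi g,v)|\le C\varepsilon^\theta\|g\|$ for all $g$ therefore implies $|B(G_\chi f,v)|\le C\varepsilon^\theta\|f\|$, with new constants.

We use this implication first for $v=S_\chi g'$ with $\|g'\|\le1$, where the hypothesis is (10). Since $B$ is symmetric, the conclusion supplies the hypothesis for $v=G_\chi f'$ with $\|f'\|\le1$. All four terms of $B(u,v)$ are now estimated. □

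Next we construct two approximate solutions whose product has an imaginary part that changes sign exactly on a given surface. Let $H$ be a real analytic hypersurface through $x_*\in\overline\Omega$. We use analytic normal coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, centered and orthonormal at $x_*$, where $t$ is the signed distance to $H$. Put $U_r=\{|y|<r,\ |t|<r\}$. Given $q_\pm\in\{0,1\}$, let $q=q_\pm$ for $\pm t>0$.

**Lemma 4.2.** *There are $r_0,\gamma,\lambda_0>0$, a real analytic function $\varphi$ on $U_{r_0}$ with*

$$\varphi(y,0)=-|y|^2,\qquad \tfrac12\le\partial_t\varphi\le2, \tag{14}$$

*and functions $u_\lambda,v_\lambda\in W^{2,\infty}(U_{r_0})$, $\lambda\ge\lambda_0$, such that in $U_{r_0}$*

$$|L_qu_\lambda|+|L_qv_\lambda|\le Ce^{-\gamma\lambda},\qquad |\nabla^ku_\lambda|+|\nabla^kv_\lambda|\le C\lambda^ke^{\lambda\varphi}\quad(k\le2), \tag{15}$$

$$\tfrac12e^{\lambda\varphi}\le|u_\lambda|\le2e^{\lambda\varphi},\qquad |v_\lambda|\le C(|y|+|t|)e^{\lambda\varphi}, \tag{16}$$

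$$\operatorname{sign}(t)\operatorname{Im}(u_\lambda\overline{v_\lambda})\ge\tfrac12|t|e^{2\lambda\varphi}. \tag{17}$$

*Proof. Step 1: the expansion.* By the Cauchy-Kovalevskaya theorem, the equation $\nabla\Phi\cdot\nabla\Phi=0$ has two holomorphic solutions $\Phi,\Psi$ near the origin that equal $iy_1-y\cdot y$ for $t=0$. They satisfy $\partial_t\Psi=-\partial_t\Phi$ for $t=0$, and we label them so that $\partial_t\Phi(0)=1$. Put $\varphi=\operatorname{Re}\Phi$. In a small real neighborhood, (14) holds, and $\operatorname{Re}\Psi\le\varphi$ for $t\ge0$.

With $P_\pm=-\kappa^{-1}L_{q_\pm}$ and $\mathcal T_\Phi=2\nabla\Phi\cdot\nabla+\kappa^{-1}\operatorname{div}(\kappa\nabla\Phi)$, we have

$$P_\pm(e^{\lambda\Phi}a)=e^{\lambda\Phi}(\lambda\mathcal T_\Phi a+P_\pm a),$$

and likewise for $\Psi$. We look for functions of the form

$$e^{\lambda\Phi}a^-\ \ (t<0),\qquad e^{\lambda\Phi}a^++e^{\lambda\Psi}a^r\ \ (t>0),\qquad a^\bullet=\sum_{k=0}^N\lambda^{-k}a_k^\bullet. \tag{18}$$

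Setting $a_{-1}^\bullet=0$, we define the coefficients in a full neighborhood of the origin by

$$\mathcal T_\Phi a_k^\pm=-P_\pm a_{k-1}^\pm,\qquad \mathcal T_\Psi a_k^r=-P_+a_{k-1}^r.$$

On $t=0$ we prescribe $a_0^\pm=\beta$ and $a_0^r=0$, where $\beta=1$ for $u_\lambda$ and $\beta=y_1$ for $v_\lambda$. For $k\ge1$, the values on $t=0$ are

$$a_k^-=0,\qquad a_k^r=-a_k^+=\frac{\partial_t(a_{k-1}^++a_{k-1}^r-a_{k-1}^-)}{2\,\partial_t\Phi}.$$

Then (18) is continuous and equals $e^{\lambda\Phi}\beta$ on $t=0$. Applying $P_\pm$ leaves only the amplitudes $\lambda^{-N}P_\pm a_N^\bullet$. The jump of the $t$-derivative telescopes to $e^{\lambda\Phi}j(y)$, where $j=2\lambda^{-N}(a_{N+1}^r\partial_t\Phi)|_{t=0}$. We subtract $e^{\lambda\Phi}t\,j(y)$ for $t>0$. This defines $u_\lambda,v_\lambda\in W^{2,\infty}$.

*Step 2: growth of the coefficients.* After division by its leading coefficient, each transport equation reads

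$$\partial_ta+\xi\cdot\nabla_ya+\nu a=f,\qquad|\xi(0)|=1.$$

Put $\ell=R-|y|-3|t|$. Choose $R\le1$ so small that, on $\{\ell>0\}\subset\mathbb C^d$, all coefficients are holomorphic and bounded and $|\xi|\le2$. Let $[a]_k$ be the supremum of $\ell^k|a|$ over this set.

The characteristic $(y(\sigma),\sigma t_0)$, $0\le\sigma\le1$, that ends at $(y_0,t_0)$ satisfies $|y'|\le2|t_0|$. Along it, $\ell\ge\ell(y_0,t_0)+(1-\sigma)|t_0|$. Integration along characteristics therefore gives a holomorphic solution on $\{\ell>0\}$, and

$$[a]_k\le C\big([a|_{t=0}]_k+k^{-1}[f]_{k+1}\big),\qquad k\ge1.$$

Cauchy's estimate on discs of radius $\ell/(3k+3)$ gives $[\partial a]_{k+1}\le3e(k+1)[a]_k$ for any first derivative. Taking the maximum over the three amplitudes, we obtain $[a_k]_k\le Ck[a_{k-1}]_{k-1}$. Hence, on a smaller real neighborhood,

$$\|a_k^\bullet\|_{C^2}\le C_0^{k+1}k!.$$

Choose $N=\lfloor\lambda/(eC_0)\rfloor$. Up to $k=N$, the numbers $C_0^{k+1}k!\lambda^{-k}$ decrease at least by the factor $1/e$ in each step. So $\lambda^{-N}a_N^\bullet$ and $\lambda^2j$ are $O(e^{-2\gamma\lambda})$ in $C^2$, for some $\gamma>0$. Taking $r_0$ so small that $\varphi\le\gamma$, we obtain (15).

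*Step 3: leading terms.* The recursion gives $a_0^+=a_0^-=:a_0$ and $a_0^r=a_1^r=0$. Thus $a^r=O(\lambda^{-2})$ in $C^2$. It follows that $e^{-\lambda\Phi}u_\lambda$ and $e^{-\lambda\Phi}v_\lambda$ equal their leading terms $a_0$ up to $O(\lambda^{-1})$ in $W^{1,\infty}$. On $t=0$ they equal $1$ and $y_1$ exactly. This gives (16).

For $\beta=y_1$, the equation $\mathcal T_\Phi a_0=0$ yields $\partial_ta_0(0)=-i$. Therefore $e^{-2\lambda\varphi}\operatorname{Im}(u_\lambda\overline{v_\lambda})$ vanishes on $t=0$, and its $t$-derivative is $1+O(r_0+\lambda^{-1})$. This proves (17) for small $r_0$ and large $\lambda_0$. □

The weight in (17) vanishes on $H$. It nevertheless controls the multiple scattering term, because of the minimum in (9).

**Lemma 4.3.** *Let $0\le m\le1$ vanish outside $U_{r_0}\cap\Omega$. Then, for all $\lambda>0$,*

$$\iint G(x,x')\min\{m(x),m(x')\}\,e^{\lambda\varphi(x)+\lambda\varphi(x')}\,dx\,dx'\le C\int m\,|t|\,e^{2\lambda\varphi}\,dx.$$

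*Proof.* Both sides are integrals over $\tau\in(0,1)$ of the same expressions for $1_{\{m>\tau\}}$. We may thus assume that $m=1_Y$.

Fix $y$ and put $w(t)=e^{\lambda\varphi(y,t)}$. We claim that

$$\Big(\int_Jw\,dt\Big)^2\le C\int_J|t|\,w^2\,dt\qquad\text{for all measurable }J\subset(-r_0,r_0). \tag{19}$$

Split $J$ at $-1/\lambda$. For $t\ge-1/\lambda$, (14) gives $|\int_0^tw|\le e^2|t|w(t)$. For $t<-1/\lambda$, it gives $\int_{-r_0}^tw\le2w(t)/\lambda\le2|t|w(t)$. Split $J$ also at $0$, and write the square of the integral over each of the three parts as twice an integral over ordered pairs. The two bounds then give (19).

Let $f=1_Ye^{\lambda\varphi}$, and let $\phi$ be an $H^1(\mathbb R^d)$ extension of $Gf$, so that $\|\phi\|_{H^1}^2\le C(Gf,f)$. By (19) and the one-dimensional Sobolev inequality,

$$(Gf,f)\le C\Big(\int_Y|t|e^{2\lambda\varphi}\Big)^{1/2}\Big(\int\sup_t|\phi(y,t)|^2\,dy\Big)^{1/2}\le C\Big(\int_Y|t|e^{2\lambda\varphi}\Big)^{1/2}(Gf,f)^{1/2}.$$

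This is the assertion. □

### 4.2 Propagation of stability

**Lemma 4.4.** *Let $H$ be an analytic hypersurface through $x_*\in\Omega\cup\Sigma$. Suppose that, near $x_*$, we have $\overline\Omega\cap\{t>0\}\subset V$ and $\chi=q_\pm$ on $\Omega\cap\{\pm t>0\}$. Then $x_*$ is stable.*

*Proof.* Take $r<\min\{r_0,1\}$ so small that the hypotheses hold on $\overline U_r$ and $\overline U_r\cap\partial\Omega\subset\Sigma$. One more restriction on $r$ is imposed below. Put

$$\gamma_1=\min\{\gamma,r^2/16\},\qquad E=\overline\Omega\cap\overline U_r\cap\{t\ge\gamma_1/4\}.$$

The set $E$ is a compact, possibly empty, subset of $V$. By (14), the points of $\Omega\setminus E$ satisfy

$$\varphi\le\gamma_1/2\ \text{ in }U_r,\qquad \varphi\le-2\gamma_1\ \text{ in }U_r\setminus U_{r/2}. \tag{20}$$

Choose $\zeta\in C_c^\infty(U_r)$ with $0\le\zeta\le1$ and $\zeta=1$ on $U_{r/2}$. On $\Omega$, define $u=\zeta u_\lambda$. Let $v=\zeta v_\lambda$ if $q_+\ne q_-$, and $v=u$ otherwise.

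*Upper bound.* By (15) and (20), $|Lu|\le Ce^{-\gamma_1\lambda}$ in $\Omega\setminus E$. Since $\mathcal Ru$ is supported in $\Sigma$, we can write

$$u=\tilde u+\hat u,\qquad \tilde u=S_\chi\mathcal Ru+G_\chi(1_ELu),\qquad\|\hat u\|_\infty\le Ce^{-\gamma_1\lambda},$$

and similarly $v=\tilde v+\hat v$. Lemma 4.1 gives $|B(\tilde u,\overline{\tilde v})|\le Ce^{C\lambda}\varepsilon^\theta$. By (20) and the stability of $E$,

$$\int m(|u|+|v|)\le C\big(e^{C\lambda}\varepsilon^\theta+e^{\gamma_1\lambda/2}\big).$$

We estimate the terms containing $\hat u$ or $\hat v$ by (11) and arrive at

$$|B(u,\bar v)|\le C\Theta,\qquad \Theta:=e^{C\lambda}\varepsilon^\theta+e^{-\gamma_1\lambda/2}. \tag{21}$$

Again by (20), the integral of $me^{2\lambda\varphi}$ over $\Omega\cap(U_r\setminus U_{r/2})$ is at most $C\Theta$.

*Lower bound.* Suppose that $q_+\ne q_-$, and let $I=\int_{\Omega\cap U_{r/2}}m|t|e^{2\lambda\varphi}$. In $U_r\cap\Omega$ we have $h=\pm\operatorname{sign}(t)\,m$ with a fixed sign. So (17) gives $|\int hu\bar v|\ge I/2$. By (9), (16) and Lemma 4.3, applied to $m1_{U_r}$,

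$$\Big|\iint Q(x,x')u(x)\bar v(x')\Big|\le C_1r\,(I+C\Theta), \tag{22}$$

where $C_1$ is independent of $r$.

If $q_+=q_-$, let $I=\int_{\Omega\cap U_{r/2}}me^{2\lambda\varphi}$ instead. Then $|\int h|u|^2|\ge I/4$. Estimate (22) remains valid, because its left side is at most

$$\Big(\sup_x\int_{U_r\cap\Omega}G(x,x')\,dx'\Big)\int m|u|^2\le C|U_r|^{1/2}\int m|u|^2.$$

Now fix $r\le1/(8C_1)$. In both cases, (21) and (22) give $I\le C\Theta$.

*Conclusion.* Let $U\subset U_{r/2}$ be a neighborhood of $x_*$ on which $2\varphi\ge-\gamma_1/4$. Then

$$\int_{U\cap\Omega}m|t|\le C\big(e^{C\lambda}\varepsilon^\theta+e^{-\gamma_1\lambda/4}\big)\qquad\text{for all }\lambda\ge\lambda_0.$$

For $\lambda=\lambda_0+\frac{\theta}{2C}\log\frac1\varepsilon$, the right side is bounded by a multiple of a positive power of $\varepsilon$. Finally, $\int_{U\cap\Omega}m\le C\tau+\tau^{-1}\int_{U\cap\Omega}m|t|$ for every $\tau>0$. Minimizing over $\tau$ completes the proof. □

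We can now prove the main estimate.

**Theorem 4.5.** *Assume (H2). There are $C>0$ and $\theta\in(0,1)$, depending on $\Omega,\Sigma,\kappa,\mu$ and $D$, such that*

$$\|c-c^\dagger\|_{L^1(\Omega)}\le C\|Az-b\|^\theta\qquad\text{for all }z\in\mathcal K. \tag{23}$$

*Proof.* By Lemma 2.2, it suffices to show that $\int_\Omega m\le C\varepsilon^\theta$ for $\varepsilon$-admissible pairs with $0<\varepsilon\le1$. We first prove that $V=\Omega\cup\Sigma$, by four applications of Lemma 4.4.

(a) Let $x_*\in\Sigma\setminus\Gamma$. Take for $H$ the boundary of an exterior ball touching $\partial\Omega$ at $x_*$, with $t>0$ inside the ball, and take $q_+=q_-$. Then $\overline\Omega\cap\{t>0\}$ is empty, so $x_*\in V$. In particular, $V\neq\emptyset$.

(b) If $V$ meets a component $O$ of $\Omega\setminus\Gamma$, then $O\subset V$. Otherwise there is an open ball in $V$, with closure in $O$, whose boundary $H$ contains a point $x_*\notin V$. The lemma shows that $x_*$ is stable, so $x_*\in V$, a contradiction.

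(c) Let $x_*\in\overline V\cap\Gamma\cap\Omega$. By (b), $V$ contains one of the two local sides of $\Gamma$. The lemma with $H=\Gamma$ gives $x_*\in V$. Together with (b), this shows that $V\cap\Omega$ is closed in $\Omega$. Hence $\Omega\subset V$.

(d) We now know that $(\Omega\cup\Sigma)\setminus\Gamma\subset V$. So the lemma applies at every point of $\Gamma\cap\partial\Omega\subset\Sigma$, with $H=\{\psi=0\}$.

It remains to treat a neighborhood of the compact set $Z=\partial\Omega\setminus\Sigma$, near which $s$ is locally constant. Choose real $u_0,v_0\in C^\infty(\overline\Omega)$ with $\mathcal Ru_0=\mathcal Rv_0=0$ on $\partial\Omega$, and with $u_0=1$ and $v_0=s$ on $Z$. For compact $E\subset\Omega$, put $u=G_\chi(1_ELu_0)$ and $v=G_\chi(1_ELv_0)$. These functions converge uniformly to $u_0$ and $v_0$ as $E$ exhausts $\Omega$. Fix $E$ such that $suv\ge1/2$ near $Z$.

For every sufficiently small open neighborhood $U$ of $Z$, (2) and (9) give

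$$\frac12\int_{U\cap\Omega}m\le|B(u,v)|+C\int_{\Omega\setminus U}m+C|U|^{1/2}\int_{U\cap\Omega}m,$$

with $C$ independent of $U$. Fix $U$ so small that the last term can be absorbed. The first term on the right is $O(\varepsilon^\theta)$ by Lemma 4.1. So is the second, because $\overline\Omega\setminus U$ is a compact subset of $V$. □

**Remark 4.6.** For lifts, (23) reduces to $\|c-c^\dagger\|_{L^1}\le C\|F(c)-F(c^\dagger)\|^\theta$. By itself, this special case would still leave a nonconvex problem to solve. The convergence results below depend on having (23) on the whole convex set $\mathcal K$.

The next result combines the low-rank approximation behind the examples of [5, 17] with Baire's theorem.

**Proposition 4.7.** *There is an inclusion $D\Subset\Omega$ with $C^\infty$ boundary for which (23) fails for all $C$ and $\theta$, even on lifts.*

*Proof.* Let $U\Subset\Omega$ be a small ball of radius $r$, centered at the origin without loss of generality. By interior analyticity, each solution of $L_0u=0$ differs on $U$ from its Taylor polynomial of degree $n-1$ by at most $C2^{-n}\|u\|$. Hence $\|1_US-S^{(n)}\|\le C2^{-n}$ for operators $S^{(n)}$ of rank at most $n^d$. For $c\in\mathcal C$ supported in $U$, (4) gives

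$$F(0)-F(c)=(S^{(n)})^*(c-cG_cc)S^{(n)}+O(2^{-n}).$$

The first term is continuous in $c$ and lies in a fixed space of dimension at most $n^{2d}$.

Consider the star-shaped sets $D_f$ with radial functions $f\in C^\infty(\mathbb S^{d-1})$, $0<f<r$. For given $C$ and $\theta$, the set of $f$ for which (23) holds on all lifts is relatively closed. If the proposition were false, Baire's theorem would give uniform constants on a set $\{f_0+f:\|f\|_{C^k}\le\beta\}$.

Take $l=n^{2d}+1$ bumps with disjoint supports of diameter comparable to $1/l$, and with heights a small multiple of $l^{-k}$. Let $f_\xi$ be their linear combination with coefficients $\xi\in\mathbb S^{l-1}$. By the Borsuk-Ulam theorem, there is $\xi$ for which the first terms above agree for $D_{f_0+f_\xi}$ and $D_{f_0-f_\xi}$. The data of these inclusions differ by $O(2^{-n})$. The measure of their symmetric difference is at least a fixed negative power of $n$. This contradicts the uniform estimate. □

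## 5 The projected modified Landweber method

We apply the iteration of [6] to the linear problem (8). Fix a step size $\omega>0$ with $\omega\|A\|_{op}^2\le1/2$; constants may now also depend on $\omega$. For any $z_0\in\mathcal K$, define

$$z_{n+1}=\mathcal P_{\mathcal K}\big(z_n+\omega A^*(b^\delta-Az_n)+\alpha_n(z_0-z_n)\big),\qquad\alpha_n=\frac1{n+2}. \tag{24}$$

The projection $\mathcal P_{\mathcal K}$ acts pointwise. It truncates $c$ to $[0,1]$ and replaces each kernel by its positive part. We denote the first component of $z_n$ by $c_n$. The following residual bound uses a standard argument for gradient projection.

**Lemma 5.1.** *For all $z\in\mathcal K$ and $n\ge1$,*

$$\|Az_n-b^\delta\|^2\le\|Az-b^\delta\|^2+\frac{2\|z-z_0\|^2}{\omega n}.$$

*Proof.* Step $k$ is a projected gradient step for $J_k(z)=\frac\omega2\|Az-b^\delta\|^2+\frac{\alpha_k}2\|z-z_0\|^2$. This functional is $\alpha_k$-strongly convex and has a $1$-Lipschitz gradient. Hence

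$$J_k(z_{k+1})+\tfrac12\|z_{k+1}-z\|^2\le J_k(z)+\tfrac{1-\alpha_k}2\|z_k-z\|^2 .$$

Taking $z=z_k$ and using $J_k\le J_{k-1}$, we see that $J_k(z_{k+1})$ is non-increasing in $k$. Multiply the inequality by $k+2$ and sum over $k<n$. The distance terms telescope, and we obtain

$$\frac{n(n+3)}2J_{n-1}(z_n)\le\frac{n(n+3)}2\cdot\frac\omega2\|Az-b^\delta\|^2+\frac{n+1}2\|z-z_0\|^2 .$$

This implies the claim. □

**Theorem 5.2.** *Let $z_0\in\mathcal K$ be arbitrary.*

*(i) Under (H1), $c_n\to c^\dagger$ in $L^1(\Omega)$ as $n\to\infty$ and $\delta\to0$, with no relation required between $n$ and $\delta$.*

*(ii) Under (H2), and with the exponent of Theorem 4.5,*

$$\|c_n-c^\dagger\|_{L^1(\Omega)}\le C\big(\delta+\|z_0-z^\dagger\|\,n^{-1/2}\big)^\theta\qquad\text{for all }n\ge1.$$

*(iii) Let $\tau>1$, and let $N$ be the first index with $\|Az_N-b^\delta\|\le\tau\delta$. Then $N=O(\delta^{-2})$ as $\delta\to0$. The error $\|c_N-c^\dagger\|_{L^1(\Omega)}$ tends to zero under (H1) and is $O(\delta^\theta)$ under (H2).*

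*Proof.* Lemma 5.1 with $z=z^\dagger$ gives

$$\|Az_n-b^\delta\|^2\le\delta^2+\frac{2\|z_0-z^\dagger\|^2}{\omega n}.$$

This bounds $N$. It also gives $\|Az_n-b\|\le2\delta+C\|z_0-z^\dagger\|n^{-1/2}$, while $\|Az_N-b\|\le(\tau+1)\delta$. Now apply Theorems 3.2 and 4.5. □

**Remark 5.3.** The rates in [6] are order optimal, but they assume a source condition, a nonlinearity condition and an a-priori stopping rule. Theorem 5.2 assumes only geometric properties of the interface and admits the discrepancy principle. Its error bound does not grow with $n$, so early stopping is not needed for stability.

## 6 Discretization and a test problem

For $0<\eta\le1$, divide $\Omega$ into $O(\eta^{-d})$ cells and $\Sigma$ into $O(\eta^{1-d})$ cells, all of positive measure and of diameter at most $\eta$. Let $\Pi$ denote averaging over cells, in $\Omega$ or in $\Sigma$. On tuples, let $\boldsymbol\Pi$ act by $c\mapsto\Pi c$ and $K\mapsto\Pi K\Pi$. This is an orthogonal projection, and it maps $\mathcal K$ into itself.

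The discrete method is (24) with $\mathcal K$, $A$ and $b^\delta$ replaced by $\boldsymbol\Pi\mathcal K$, $\boldsymbol\Pi A\boldsymbol\Pi$ and $\boldsymbol\Pi b^\delta$. It uses only the finite matrix $\Pi M^\delta\Pi$, which corresponds to one source and one detector per boundary cell. The matrices that represent $\boldsymbol\Pi A\boldsymbol\Pi$ depend only on the background, and we regard them as given. One step consists of matrix products and truncations, and it costs $O(\eta^{-3d})$ arithmetic operations.

**Theorem 6.1.** *Assume (H2) and $\|\Pi(M^\delta-M)\Pi\|\le\delta$. For every $z_0\in\boldsymbol\Pi\mathcal K$ and $n\ge1$, the discrete iterates satisfy*

$$\|c_n-c^\dagger\|_{L^1(\Omega)}\le C\big(\delta+\eta^{1/2}+(1+\|z_0\|)\,n^{-1/2}\big)^\theta,$$

*with the exponent of Theorem 4.5. In particular, let $z_0=0$, $0<\varepsilon\le1$ and $\delta\le\varepsilon^{1/\theta}$. Then an error $O(\varepsilon)$ is reached with $O(\varepsilon^{-2(d-1)/\theta})$ sources and detectors and $O(\varepsilon^{-(6d+2)/\theta})$ arithmetic operations.*

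*Proof.* By (H2), the cells on which $\chi$ is not constant have total measure $O(\eta)$. Together with (2), this gives $\|z^\dagger-\boldsymbol\Pi z^\dagger\|\le C\eta^{1/2}$. Lemma 5.1 holds for the discrete method with the same proof. Comparison with $\boldsymbol\Pi z^\dagger$ yields

$$\|\boldsymbol\Pi(Az_n-b)\|\le C\big(\delta+\eta^{1/2}+(1+\|z_0\|)\,n^{-1/2}\big). \tag{25}$$

It remains to bound the full residual. Let $z\in\boldsymbol\Pi\mathcal K$, and use the notation of Lemma 2.2. Since $p_j$ commutes with $\Pi$,

$$\rho_j-\Pi\rho_j\Pi=(I-\Pi)GK_{1j}-(G-\Pi G\Pi)p_j.$$

By (2), $\|(I-\Pi)G\|+\|(I-\Pi)S^*\|\le C\eta^{1/2}$. We apply these bounds to the last display and to $S^*(T-T^\dagger)S$, and find

$$\|(I-\boldsymbol\Pi)(Az-b)\|\le C\eta^{1/2}\big(1+\|K_{10}\|+\|K_{11}\|\big).$$

Averaging preserves non-negativity. As in (12), we therefore have $0\le K_{ij}\le\Pi G\Pi+|\Pi\rho_j\Pi|$. Hence

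$$\|Az-b\|\le C\big(\|\boldsymbol\Pi(Az-b)\|+\eta^{1/2}\big).$$

The error estimate now follows from (25) and Theorem 4.5. For the last assertion, take $\eta=\varepsilon^{2/\theta}$ and $n=\lceil1/\eta\rceil$. □

**Example 6.2.** In the second test problem of [6], $\Omega$ is the unit disc, $\kappa=1$, $\mu=0$ and $\Sigma=\partial\Omega$. The coefficient is the characteristic function of $\{\psi>0\}$, where

$$\psi(x)=\sin(\pi x_1)\cos(\pi x_2)-\tfrac12.$$

The critical values of $\sin(\pi x_1)\cos(\pi x_2)$ are $0$ and $\pm1$, so $\nabla\psi\ne0$ on $\Gamma$. The interface meets the boundary but does not cover it, so (H2) holds. Theorems 5.2 and 6.1 show that this coefficient is recovered at a Hölder rate from every initial guess. Our method differs from the one tested in [6] in two respects: it also imposes the bound $c\le1$, and it iterates on the lifted unknown.

## 7 Discussion

For two-phase media of known contrast that satisfy (H1), optical diffusion tomography is equivalent to a linear program, and the projected modified Landweber iteration for this program recovers the coefficient from any starting point. Under (H2), the error decays algebraically in the noise level, the mesh size and the number of steps.

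Theorem 3.3 and Proposition 4.7 show that the two-phase structure cannot be dropped for exactness, and that analyticity cannot be replaced by smoothness in the Hölder estimate. The exponent $\theta$ results from a covering argument. It is not explicit, may be small, and is not claimed to be uniform in $D$. The lifting also squares the number of unknowns, and we have not tested the method numerically. Our results do not decide whether the unlifted iteration of [6] converges for these media. We also leave open whether a similar linear relaxation is exact when the diffusion coefficient is the unknown.
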